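# The Computational Cost of Non-Uniform Data in Subspace Clustering

Claude

*Autonomous unpublished manuscript*

This paper determines how much harder subspace clustering becomes when the points are only approximately uniform on their subspaces. For $L$ hyperplanes in $\mathbb R^n$ and densities within a factor $1\pm\varepsilon$ of uniform, the statistical query complexity is $n^{\Theta(1+\varepsilon^2L)}$, at every fixed noise level and observation rate. Under a standard lattice assumption, and with unequal cluster sizes, no polynomial-time algorithm of any kind succeeds, even as $\varepsilon\to0$. Section 1 states the results. Section 2 derives them from eight lemmas, which are proved in Sect. 3. Section 4 lists what remains open.

## 1 Main Results About Non-Uniform Data

The semi-random model of [SC12, WX16] places uniform points on fixed subspaces. Shi and Iyengar [SI20, Chap. 9], reporting joint work with Y. Wang and others, observed that algorithms can exploit this unrealistic symmetry. They required only that the densities be bounded above and below. Their analysis of CoCoSSC pays little for the change, but it needs subspaces of small affinity (their Eq. (9.6)).

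Without an affinity condition, the known algorithms fall into two groups. Generalized PCA (GPCA) [VMS05] handles any densities on $d$-dimensional subspaces, but it works with $\binom{d+L}{L}$ monomials. List decoding [BK21] likewise needs time $n^{\mathrm{poly}(L)}$. Much faster methods exist for exactly Gaussian, or equivalently uniform, data. Separated hyperplanes can be learned in time subexponential [CLS20] and even quasi-polynomial [DK20] in $L$, and arbitrary subspaces can be clustered in time $n^{O(1)}f(L)$ [ABBKS24]. We show that this gap is inherent, and we locate the transition.

### 1.1 The Non-Uniform Semi-Random Model

**Definition 1 ($\varepsilon$-Uniform Model)** Fix subspaces $\mathcal U_1,\dots,\mathcal U_L\subseteq\mathbb R^n$, weights $w_\ell$, and $\varepsilon\in[0,1/2]$. Each point independently receives label $\ell$ with probability $w_\ell$. A vector $y$ is then drawn on the unit sphere of $\mathcal U_\ell$, from an unknown density that lies in $[1-\varepsilon,1+\varepsilon]$ relative to the uniform distribution. Each coordinate of $y+z$, where $z\sim N(0,\sigma^2I/n)$, is revealed independently with probability $\rho$.

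A *balanced hyperplane instance* has $w_\ell=1/L$ and $\mathcal U_\ell=v_\ell^\perp$ for unit normals $v_\ell$.

This is the model of [SI20] with $\underline C=1-\varepsilon$ and $\overline C=1+\varepsilon$.

**Definition 2 (Statistical Queries, [Kea98])** A statistical query (SQ) algorithm adaptively chooses functions of one observed point with values in $[-1,1]$. It receives their expectations up to an adversarial error $\tau$. If it makes $q$ queries, its *cost* is $q/\tau$.

**Definition 3 (Recovery)** A list of unit vectors *$\delta$-recovers* a hyperplane instance if, up to sign, every normal is within $\delta$ of a listed vector and every listed vector is within $\delta$ of a normal.

**Theorem 1 (Lower Bound)** *There are absolute constants $K_0,\kappa>0$ such that the following holds for all $\varepsilon,L,\sigma,\rho$ and all $n\ge K_0L$. Suppose an SQ algorithm, on every balanced $\varepsilon$-uniform hyperplane instance with orthonormal normals, finds with probability $2/3$ a unit vector $\hat v$ with $\max_\ell|\langle\hat v,v_\ell\rangle|\ge1/2$. Then its cost is at least*
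$$(n/L)^{\kappa(1+\varepsilon^2L)}.$$

**Theorem 2 (Matching Upper Bound)** *There is an absolute constant $K_1$ such that, for any fixed and known $L,\varepsilon,\sigma$ and $\delta,\rho\in(0,1]$, some SQ algorithm $\delta$-recovers every balanced $\varepsilon$-uniform hyperplane instance at cost*
$$O\big(n^{K_1(1+\varepsilon^2L)}\big).$$
*Run on samples, it uses that many points and arithmetic operations and succeeds with probability $1-1/n$. The normals are arbitrary. The implied constant depends only on the fixed parameters.*

Thus the exponent of $n$ stays bounded exactly when $\varepsilon=O(L^{-1/2})$. By comparison, [ABBKS24] tolerates arbitrary perturbations of total variation $\ll1/L$. For constant $\varepsilon$, however small, the exponent is linear in $L$.

**Corollary 1** *Let $K_0L\le d<n$. In the $\varepsilon$-uniform model with $L$ equally weighted $d$-dimensional subspaces, estimating even one of the projections to operator norm $1/4$ has SQ cost at least $\binom{d+L}{L}^{\kappa\varepsilon^2/2}$.*

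For fixed $\varepsilon>0$, SQ algorithms therefore improve at most polynomially on the cost of GPCA. When $L\asymp d$ their cost is $2^{\Omega(d)}$.

**Remark 1** The obstacle is computational. With noiseless complete data, $n$ points per hyperplane suffice for exhaustive search, because $n$ points with different labels among them are almost surely linearly independent. The arrangement in Theorem 1 is also easy when $\varepsilon=0$, since its fourth Hermite moment is then a multiple of $\sum_\ell v_\ell^{\otimes4}$.

Theorem 1 uses the hidden-subspace method of [DKS17]. The closest earlier lower bounds concern one hyperplane [DKRS23] or one regression [DKPPS21] hidden among a majority of outliers, which are used to repair the moments. Here there are no outliers, and the moments must be repaired by slightly reweighting the subspaces themselves. Proposition 1 does this to the optimal order and is our main technical step. Theorem 2 grows a subspace iteratively, an idea from multi-index learning [DIKZ25].

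### 1.2 Hardness for All Polynomial-Time Algorithms

Moment matching can give misleading predictions for subspace recovery [JV26], so we also give a reduction. For a unit vector $v\in\mathbb R^m$, let $\Pi_{v,\Delta,s}$ be the distribution whose density relative to $N(0,I_m)$ is proportional to
$$\sum_{j\in\mathbb Z}\exp\big(-(\langle v,x\rangle-j\Delta)^2/2s^2\big).$$

**Assumption 1 (Homogeneous Continuous LWE)** If $\Delta\le m^{-1/2}$ and $m^{-O(1)}\le s\le\Delta/3$, no polynomial-time algorithm distinguishes samples of $\Pi_{v,\Delta,s}$, with $v$ uniform, from standard Gaussian samples with non-negligible advantage.

Bruna, Regev, Song and Tang [BRST21] proved this unless worst-case shortest vector problems admit polynomial-factor approximations in quantum polynomial time. Their parameters are $\gamma=\sqrt{2\pi}/\Delta$ and $\beta=s\gamma$. See [GVV22] for reductions from classical LWE. We ignore finite precision.

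**Theorem 3 (Lattice Hardness)** *Suppose Assumption 1 holds. Let $n=m^5$ and $\sigma\ge n^{-a}$ for any fixed $a$. There are $\lambda\asymp n^{-7/10}$, $\varepsilon=O(n^{-1/20})$, and random $\varepsilon$-uniform instances of each of these types:*

*(a) $n^{4/5}$ hyperplanes with orthonormal normals and weights proportional to $(1-\lambda)^\ell$;*

*(b) $O(\lambda^{-1}\log n)$ such hyperplanes together with $\mathbb R^n$ itself, all with weights $\Omega(\lambda^2)$.*

*For both types, every polynomial-time algorithm has*

*(i) negligible advantage in distinguishing the data from data with $y$ uniform on the sphere of $\mathbb R^n$;*

*(ii) advantage $o(1)$ in deciding, with the help of the data, whether two further points share one random label or have independent labels.*

**Remark 2** If the normals are known, $\rho=1$ and $\sigma\le n^{-2}$, task (ii) is solved with error $o(1)$ by measuring distances to the hyperplanes. In type (a), the first $O(1/\lambda)$ clusters have comparable sizes and contain 99% of the points.

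## 2 Proofs

We write $\gamma$ for the standard Gaussian measure in any dimension, $\gamma_v=N(0,I-vv^\top)$, and $\nu(f)=\int f\,d\nu$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\gamma$. The letters $C,c$ denote positive absolute constants.

Multiplying $y$ by an independent $\chi_{n-1}$ variable turns a balanced hyperplane instance into a measure
$$\mu=\frac1L\sum_{\ell}h_\ell\,\gamma_{v_\ell},\qquad |h_\ell-1|\le\varepsilon,\quad\gamma_{v_\ell}(h_\ell)=1.\tag{1}$$
Conversely, normalizing samples from any measure (1) gives an $\varepsilon$-uniform instance, since the new densities are radial averages of the $h_\ell$. Let $\mathcal H_j$ be the span of the multivariate Hermite polynomials of total degree $j$.

**Lemma 1** *Every measure (1) satisfies $|\mu(p)|\le2\|p\|_2$ for all $j$ and all $p\in\mathcal H_j$.*

### 2.1 Matching Moments Without Outliers

Let $\psi=\delta_0-\gamma$, a signed measure on $\mathbb R$. For $J\subseteq[M]$, take the product measure with factor $\psi$ on $J$ and factor $\gamma$ elsewhere. Let $\Lambda_j^M$ be its average over all $J$ of size $j$. Since $\psi(1)=0$, the measure $\Lambda_j^M$ annihilates polynomials of degree less than $j$.

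**Lemma 2 (Key Inequality)** *If $1\le k\le cM$, then every real polynomial $p$ of degree at most $k$ on $\mathbb R^M$ satisfies*
$$|\Lambda_j^M(p)|\le\big(C\sqrt{k/M}\big)^j\,\|p\|_1\qquad(1\le j\le k).$$

**Proposition 1** *There is $c_0>0$ such that, if $0\le k\le c_0\varepsilon^2L$, some measure (1) on the coordinate hyperplanes of $\mathbb R^L$ has exactly the same moments as $\gamma$ up to degree $k$.*

*Proof* For $k=0$ take $h_\ell=1$. Otherwise put $\Lambda=\sum_{j=0}^k(-1)^j\Lambda_j^{L-1}$. For small $c_0$, Lemma 2 gives $|\Lambda(p)-\gamma(p)|\le\varepsilon\|p\|_1$ whenever $\deg p\le k$. By the Hahn–Banach theorem there is a function $h$ on $\mathbb R^{L-1}$ with $|h-1|\le\varepsilon$ and $\gamma(hp)=\Lambda(p)$ for all such $p$. In particular $\gamma(h)=1$.

Use $h$ on every coordinate hyperplane. Inserting the factor $\delta_0=\gamma+\psi$ into $\Lambda_j^{L-1}$ at a uniformly random position gives $\Lambda_j^L+\Lambda_{j+1}^L$. Hence, for $\deg p\le k$,
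$$\mu(p)=\sum_{j=0}^k(-1)^j(\Lambda_j^L+\Lambda_{j+1}^L)(p)=\gamma(p)+(-1)^k\Lambda_{k+1}^L(p)=\gamma(p).\qquad\square$$

### 2.2 The Statistical Query Lower Bound

Take $\mu$ from Proposition 1 with $k=\lfloor c_0\varepsilon^2L\rfloor<L$. Let $V\in\mathbb R^{n\times L}$ be a uniformly random orthonormal frame. Let $\mu_V$ be the law of $V\xi+(I-VV^\top)g$, where $\xi\sim\mu$ and $g\sim\gamma$ are independent. It has the form (1), with the columns of $V$ as normals.

**Lemma 3** *If $n\ge4L+7$ and $|f|\le1$, then $\mathbb E_V|\mu_V(f)-\gamma(f)|\le C(CL/n)^{(k+1)/4}$.*

*Proof of Theorem 1* An observation is a fixed randomized function of a sample of $\mu_V$. So every query asks for $\mu_V(f)$ with $|f|\le1$. Answer $\gamma(f)$ each time. The queries and the output are then independent of $V$, and the output succeeds with probability at most $2Le^{-n/8}\le1/6$.

By Lemma 3 and Markov's inequality, all answers are legal except with probability $C(q/\tau)(CL/n)^{(k+1)/4}$. This quantity must therefore be at least $1/2$. For large $K_0$ we get $q/\tau\ge(n/L)^{(k+1)/8}$, and $k+1\ge\max(1,c_0\varepsilon^2L)$. □

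For Corollary 1, place the instance in a known subspace of dimension $d+1$. The same proof applies. The bottom eigenvector of the estimated projection, compressed to that subspace, has squared correlation at least $1/2$ with a normal. Finally, $\binom{d+L}{L}\le(d/L)^{2L}$.

### 2.3 The Algorithm

The next lemma shows that no arrangement improves the order of $k$ in Proposition 1.

**Lemma 4** *There is $k_*=k_*(L,\varepsilon)\le C(1+\varepsilon^2L)$ with the following property. For any nonempty family of at most $L$ unit vectors $u_\ell\in\mathbb R^L$, some polynomial $q$ of degree at most $k_*$ satisfies $\gamma(q)=0$ and $\gamma_{u_\ell}(q-\varepsilon|q|)>0$ for every $\ell$.*

Given $D$ and a subspace $S\subseteq\mathbb R^n$, let $\mathcal P_S$ be the space of polynomials with total degree at most $D$ and degree at most $k_*$ in the coordinates of $S^\perp$. Define $f_S\in\mathcal P_S$ by $\gamma(f_Sp)=\mu(p)$ for all $p\in\mathcal P_S$.

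**Lemma 5** *For all $L,\varepsilon$ and $\delta'>0$ there are $D$ and $\eta>0$, independent of $n$ and $\mu$, such that the following holds. If $L\le\dim S\le n-L$ and $\|\partial_uf_S\|_2\le\eta$ for all unit $u\perp S$, then every normal is within $\delta'$ of $S$.*

**Lemma 6** *For unit vectors $u_1,\dots,u_j$, the moment $\mu(\prod_i\langle u_i,x\rangle)$ has an unbiased estimator that uses one noisy, incomplete observation and polynomial time. Its second moment is bounded in terms of $j,\sigma,\rho$ only.*

*Proof of Theorem 2* Clip the estimator of Lemma 6 at $\pm1/\xi$, multiply by $\xi$, and query with tolerance $\xi^2$. This gives any moment of bounded degree with error $O(\xi)$. Put $r=\delta/(13L)$, and take $D,\eta$ from Lemma 5 with $\delta'=r/4$.

Start from any $L$-dimensional $S$ and repeat these steps.

1. Estimate the at most $(\dim S+1)^D(n+1)^{k_*}$ Hermite coefficients of $f_S$, obtaining $\hat f\in\mathcal P_S$ with $\|\hat f-f_S\|_2\le\eta/(4\sqrt D)$.
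2. Find the unit $u\perp S$ maximizing $\|\partial_u\hat f\|_2$. This is an eigenvector computation.
3. If the maximum exceeds $3\eta/4$, add $u$ to $S$. Otherwise stop.

Each $\|\partial_u\hat f\|_2$ is within $\eta/4$ of $\|\partial_uf_S\|_2$. Let $F=f_{\mathbb R^n}$, so that $\|F\|_2^2\le4(D+1)$ by Lemma 1. In a Hermite basis adapted to $S$ and $u$, the expansion of $f_S$ is a sub-sum of that of $F$. Each added direction thus has $\|\partial_uF\|_2\ge\|\partial_uf_S\|_2\ge\eta/2$.

These directions are orthonormal, and $\gamma(\|\nabla F\|^2)\le D\|F\|_2^2$. So at most $16D(D+1)/\eta^2$ directions are added. At the end, $S$ has bounded dimension and every normal is within $r/4$ of it. If $n$ is too small to maintain $\dim S\le n-L$, simply take $S=\mathbb R^n$.

For each $u$ in an $(r/2)$-net of the unit sphere of $S$, consider $\Phi(u)=\mu(e^{-\langle u,x\rangle^2/2r^2})$. It is within a factor $1\pm\varepsilon$ of
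$$\frac1L\sum_\ell\Big(1+\frac{1-\langle u,v_\ell\rangle^2}{r^2}\Big)^{-1/2}.$$
Every normal is within $r$ of a net point, and there $\Phi\ge1/(3L)$. At distance at least $\delta$ from all $\pm v_\ell$ we have $\Phi\le1/(6L)$.

By weighted Weierstrass approximation, a fixed polynomial is within $e^{t^2/4}/(100L)$ of $e^{-t^2/2r^2}$ on all of $\mathbb R$. So bounded-degree moments determine $\Phi$ to within $1/(15L)$. Output the net points whose estimate exceeds $1/(4L)$.

The cost is $O(n^{Ck_*})$. In the sample version, each query is answered from fresh points. □

### 2.4 The Reduction

Split $\mathbb R^n$ into $m^4$ blocks of dimension $m$. Let $v_\ell$ be an independent uniform unit vector in block $\ell$, and put $\Delta=m^{-1/2}$.

Let $\Pi_v$ be the limit of $\Pi_{v,\Delta,s}$ as $s\to0$. It picks a *layer* $j$ with probability $\pi_j\propto e^{-j^2\Delta^2/2}$, sets $\langle v,x\rangle=j\Delta$, and is standard Gaussian on $v^\perp$. To *refresh* $x\in\mathbb R^m$, replace its length by an independent $\chi_m$ variable. This preserves $\gamma$, keeps layer $0$ inside $v^\perp$, and smears out the other layers. A related smearing of layers appears in [DKMR22].

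A *trial* fills block $\ell$ with a refreshed sample of $\Pi_{v_\ell}$ with probability $m^{-3}$, and with a standard Gaussian otherwise. It is a *hit* if it uses layer $0$, which has probability $\lambda=m^{-3}\pi_0\asymp m^{-7/2}$.

Define $\mathcal D_K$ by running trials in blocks $1,\dots,K$ until the first hit and filling all remaining blocks with standard Gaussians. Data from $\mathcal D_K$ are obtained by normalizing and then adding noise and erasures. Note that $\mathcal D_0=\gamma$.

**Lemma 7** *Given a first hit in block $\ell$, the law $\mathcal D_K$ is within total variation $Ce^{-c\sqrt m}$ of a probability measure $h\gamma_{v_\ell}$ with $|h-1|\le Cm^{-1/4}$. Given no hit, the same holds with $\gamma$ in place of $\gamma_{v_\ell}$.*

**Lemma 8** *Let a polynomial-time sampler produce subspaces $W_\ell\subseteq\mathbb R^m$ of codimension at most two, together with side information. Draw each $v_\ell$ independently and uniformly from the unit sphere of $W_\ell$. Under Assumption 1, for $\sigma\ge n^{-a}$, data from $\mathcal D_K$ and from $\mathcal D_0$ are computationally indistinguishable, even given the side information.*

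*Proof of Theorem 3* The first hit is in block $\ell$ with probability $\lambda(1-\lambda)^{\ell-1}$. For type (a), take $K=m^4$ and discard the event of no hit, whose probability is at most $e^{-c\sqrt m}$. For type (b), take $K=\lceil\lambda^{-1}\log(1/\lambda)\rceil$ and assign that event to the cluster $\mathbb R^n$. By Lemma 7, each process is negligibly far from an $\varepsilon$-uniform instance. Lemma 8 with $W_\ell=\mathbb R^m$ gives (i).

For (ii), consider the two extra points before normalization. By Lemma 7, at a cost $o(1)$ in total variation, each may be generated with a hit in the block of its label, if it has one, and standard Gaussians elsewhere. Given these points and labels, rotational invariance makes each $v_\ell$ uniform in the orthogonal complement of the hits in block $\ell$. Lemma 8 lets us replace the rest of the data by independent data from $\mathcal D_0$.

If the two points do not have hits in the same block, they are exactly independent standard Gaussians. If they do, only the angle between the two hits has a different law. Its cosine has density proportional to $(1-t^2)^{(m-4)/2}$ instead of $(1-t^2)^{(m-3)/2}$, a change of $o(1)$ in total variation. □

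## 3 Technical Details

**Proof of Lemma 1** Rotate so that the normal $v$ is the first coordinate vector. Write $p=\sum_iH_i(x_1)p_{j-i}(x_2,\dots,x_n)$, where the $H_i$ are the normalized Hermite polynomials and $p_{j-i}\in\mathcal H_{j-i}$. The $p_{j-i}$ are orthogonal and $|H_i(0)|\le1$, so $\gamma_v(p^2)\le\|p\|_2^2$. Apply Cauchy–Schwarz and $h_\ell\le2$. □

**Proof of Lemma 2** Assume $\|p\|_1=1$ and put
$$F(t)=(\gamma+t\psi)^{\otimes M}(p)=\sum_j\binom Mj\Lambda_j^M(p)\,t^j.$$
We prove
$$|F(t)|\le\exp\big(C\sqrt{kM}\,|t|\big)\qquad(t\in\mathbb C).\tag{2}$$
Cauchy's estimate then bounds the $j$th coefficient by $(eC\sqrt{kM}/j)^j$, and $\binom Mj\ge(M/j)^j$ gives the lemma. We use two classical devices, Riesz products with imaginary coefficients and Bernstein–Walsh extrapolation.

*Step 1: $|p|$ cannot concentrate on narrow sets.* Let $g:\mathbb R\to[0,A]$, with $0<A\le1$ and $\int g\,dx\le B$. We claim that, for $0<s\le1/2$,
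$$\log\gamma\big(|p|\,e^{\sum_ig(x_i)}\big)\le2Aks+MB/s.\tag{3}$$
Since $|p|\gamma$ is a probability measure, Jensen's inequality reduces the claim to the case $A=1$, applied to $g/A$.

Let $f=\operatorname{sign}(p)e^{\sum_ig(x_i)}$ and $R(z)=\mathbb E[f(X')p(X)]$, where $X,X'$ are $z$-correlated standard Gaussian vectors. By Hermite expansion, $R$ is a polynomial of degree at most $k$.

Suppose $|z|\le z_0=\sqrt{1-s^2}$. Given $X$, the coordinates of $X'$ are independent, with densities at most $1/(\sqrt{2\pi}s)$. As $e^g\le1+2g$, we get $|R(z)|\le e^{MB/s}$. The extremal property of Chebyshev polynomials now gives
$$R(1)\le T_k(1/z_0)\,e^{MB/s}\le\Big(\frac{1+s}{1-s}\Big)^{k/2}e^{MB/s},$$
which proves (3).

*Step 2: splitting $\psi$ by degree.* Let $\varphi_j$ be the Hermite functions. They are orthonormal in $L^2(dx)$, and $\varphi_j$ is $e^{-x^2/2}$ times a polynomial of degree $j$. They satisfy $-\varphi_j''+x^2\varphi_j=(2j+1)\varphi_j$, $\varphi_1(0)=0$, and $\varphi_j(0)^2\le j^{-1/2}$. Define
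$$\psi_1=\sqrt2e^{-x^2/2}-1,\qquad\psi_j=\sqrt{2\pi}\,\varphi_j(0)\varphi_j\quad(j\ge2).$$
For a univariate $q$ of degree at most $k$, expand $qe^{-x^2/2}$ in the $\varphi_j$ and evaluate at $0$. This gives
$$\psi(q)=\sum_{j=1}^k\gamma(q\psi_j),\qquad\text{and}\qquad\gamma(q\psi_j)=0\ \text{ if }\deg q<j.\tag{4}$$

Suppose $0<\omega\le1$ and that real numbers $c_j$ satisfy $|c_j|\le2b\min(\omega,1/j)$. Then $u=\sum_{j=2}^kc_j\psi_j$ obeys
$$\int u^2dx\le C\sum_jc_j^2j^{-1/2}\le Cb^2\omega^{3/2},\qquad\int(u')^2dx\le C\sum_jc_j^2j^{1/2}\le Cb^2\omega^{1/2}.\tag{5}$$
Consequently $\sup u^2\le2\int|uu'|\,dx\le Cb^2\omega$.

*Step 3: extrapolation.* Fix $t\ne0$, and put $b=\sqrt{k/M}$ and $a=|t|/b$. For $\theta\in\mathbb C$ define
$$c_j(\theta)=\operatorname{Im}(t)\frac{\cos j\theta}{\cosh ja}-\operatorname{Re}(t)\frac{\sin j\theta}{\sinh ja},$$
$$G(\theta)=\int p(x)\prod_{i=1}^M\Big(1+\mathrm i\sum_{j=1}^kc_j(\theta)\psi_j(x_i)\Big)\,d\gamma(x).$$
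Since $\mathrm i\,c_j(\mathrm ia)=t$, Eq. (4) gives $G(\mathrm ia)=F(t)$. Also by (4), a product $\prod_{i\in J}\psi_{j_i}(x_i)$ is orthogonal to $p$ unless $\sum_ij_i\le k$. Hence $G$ is a trigonometric polynomial of degree at most $k$.

Let $\theta$ be real and $\omega=\min(1,\max(a,|\theta|))$. The $c_j(\theta)$ are real. The bounds $\cosh x\ge\max(1,x)$ and $\sinh x\ge x$ give $|c_j(\theta)|\le2b\min(\omega,1/j)$. Because $|1+\mathrm iy|\le e^{y^2/2}$ and $|\psi_1|\le1$, the $i$th factor in $G$ has modulus at most $\exp(c_1^2+u(x_i)^2)$.

Apply (3) with
$$g=u^2,\qquad A=Cb^2\omega,\qquad B=Cb^2\omega^{3/2},\qquad s=\omega^{1/4}/2.$$
Here $A\le1$ because $k\le cM$. Using $b^2M=k$, we obtain $\log|G(\theta)|\le Ck\omega^{5/4}$.

The function $e^{\mathrm ik\theta}G(\theta)$ is bounded and analytic in the upper half-plane. Poisson's inequality yields
$$\log|G(\mathrm ia)|\le ka+\frac{Ck}{\pi}\int_{\mathbb R}\frac{a\,\omega^{5/4}}{a^2+\theta^2}\,d\theta\le C'ka.$$
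The last step holds because $\omega^{5/4}\le a+\min(1,|\theta|)^{5/4}$ and $\theta^{-2}\min(1,|\theta|)^{5/4}$ is integrable. Since $ka=\sqrt{kM}\,|t|$, this is (2). □

**Proof of Lemma 3** Let $\varsigma(V)$ be the sign of $\mu_V(f)-\gamma(f)$, and let $\nu=\mathbb E_V[\varsigma(V)(\mu_V-\gamma)]$. We must bound $\nu(f)$. For uniform $v$, the measure $\mathbb E_v\gamma_v$ has $\gamma$-density proportional to $1/\|x\|$, and $|\nu|\le2\mathbb E_v\gamma_v+\gamma$. So $\nu$ has a density in $L^2(\gamma)$.

Let $A_j\in\mathcal H_j$ represent $\mu$ on $\mathcal H_j$. Then $A_j=0$ for $1\le j\le k$, and $\|A_j\|_2\le2$ by Lemma 1. The corresponding representative of $\mu_V$ is $A_j(V^\top x)$.

Let $V'$ be an independent frame and $R=\|V^\top V'\|_{\rm op}$. Identifying $\mathcal H_j$ with symmetric $j$-tensors gives
$$\big|\gamma\big(A_j(V^\top x)A_j(V'^\top x)\big)\big|\le4R^j.$$
By Parseval's identity and Cauchy–Schwarz,
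$$\nu(f)^2\le4\,\mathbb E\frac{R^{k+1}}{1-R}\le4\big(\mathbb ER^{2k+2}\big)^{1/2}\big(\mathbb E(1-R)^{-2}\big)^{1/2}.$$

Taking $1/4$-nets of the unit spheres of both column spaces gives $\Pr(R>2r)\le81^Le^{-nr^2/2}$. Since $k+1\le L$, it follows that $\mathbb ER^{2k+2}\le(CL/n)^{k+1}$.

The distance between the two spheres is $\sqrt{2(1-R)}$. If it is at most $s\le1/27$, then two points of their $s$-nets are within $3s$ of each other. This has probability at most
$$(3/s)^{2L}(3s)^{n-1}\le(27s)^{(n-1)/2}\le(27s)^5.$$
Hence $\mathbb E(1-R)^{-2}\le C$. □

**Proof of Lemma 4** Put $M=L-1$ and $j=\lfloor16\varepsilon^2M\rfloor+1$. We show that $k_*=202j$ works.

If $j>M/100$, take $P=\prod_\ell\langle u_\ell,x\rangle^2$ and $q=\gamma(P)-P$. Its degree is at most $2L\le202j$, and it is a positive constant on every $u_\ell^\perp$.

Otherwise let $s=\|x\|^2$. This variable is $\chi^2_M$ under every $\gamma_{u_\ell}$ and $\chi^2_{M+1}$ under $\gamma$. Write $\mathbb E$ for expectation under $\chi^2_M$, and let $Q_i$ be its orthonormal polynomials with positive leading coefficients. The Laguerre recurrence gives
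$$\mathbb E[sQ_i^2]=M+4i,\qquad\mathbb E[sQ_{i-1}Q_i]=\sqrt{2i(M+2i-2)}.$$
So $Q=(Q_{j-1}-Q_j)/\sqrt2$ has $\mathbb EQ^2=1$ and $\mathbb E[sQ^2]\le M+4j-2-\sqrt{2jM}$.

The density of $\chi^2_{M+1}$ relative to $\chi^2_M$ is $\sqrt s/\mathbb E\sqrt s$, and $(\mathbb E\sqrt s)^2\ge M-1$. By Cauchy–Schwarz, $\beta=\gamma(Q(s)^2)$ satisfies
$$\beta^2\le\frac{\mathbb E[sQ^2]}{M-1}\le1-\sqrt{j/M}.$$
Thus $\beta<1-2\varepsilon$. The polynomial $q=Q(s)^2-\beta$ has degree $4j$, and
$$\gamma_{u_\ell}(q-\varepsilon|q|)\ge1-\beta-\varepsilon(1+\beta)>0.\qquad\square$$

**Proof of Lemma 5** Suppose there are counterexamples with $D\to\infty$, $\eta\to0$ and $\operatorname{dist}(v_1,S)\ge\delta'$. In each one, choose $L$-dimensional subspaces of $S$ and of $S^\perp$ that contain the respective projections of all normals. Call their coordinates $a$ and $b$.

Let $g(a)$ and $q(b)$ be polynomials with $\deg q\le k_*$ and $\gamma(q)=0$. Once $D\ge\deg g+k_*$, the Gaussian Poincaré inequality in $b$ gives
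$$|\mu(gq)|=\big|\gamma\big((f_S-\mathbb E_bf_S)\,gq\big)\big|\le\sqrt L\,\eta\,\|gq\|_2\to0.$$

The laws of $(a,b)\in\mathbb R^{2L}$ have uniformly Gaussian tails. Along a subsequence the normals converge, and these laws converge, with all moments, to a measure $\mu^*$. It lies between $(1-\varepsilon)\bar\gamma$ and $(1+\varepsilon)\bar\gamma$, where $\bar\gamma=L^{-1}\sum_\ell\gamma_{v_\ell}$ uses the limiting normals. The signed measure $A\mapsto\mu^*(1_A(a)q(b))$ has finite exponential moments, and all its moments vanish. It is therefore zero.

Let $I$ index the limiting normals with nonzero $b$-part, so $1\in I$. Let $u_\ell$, $\ell\in I$, be these parts normalized, and take $q$ from Lemma 4. For $\ell\in I$, the variable $a$ has a positive density under $\gamma_{v_\ell}$. Given $a$, the law of $b$ is $\gamma_{u_\ell}$ shifted by a linear function of $a$. By continuity, the conditional mean of $q-\varepsilon|q|$ is positive on a small ball around $a=0$.

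For $\ell\notin I$, the variable $a$ lies in a hyperplane. Remove these hyperplanes from the ball and call the result $A$. Then
$$\mu^*(1_Aq)\ge\bar\gamma\big(1_A(q-\varepsilon|q|)\big)>0,$$
a contradiction. □

**Proof of Lemma 6** Let $Y=\sqrt n\,y$ and $X=\sqrt n(y+z)$, and let $R_a$ indicate that coordinate $a$ is observed. The required moment is a known bounded multiple of $\mathbb E\prod_i\langle u_i,Y\rangle$. For $t\in\mathbb C^n$ put
$$Z(t)=\prod_a\Big(1+\frac{R_a}\rho\big(e^{t_aX_a-\sigma^2t_a^2/2}-1\big)\Big).$$
Given $Y$, the factors are independent with means $e^{t_aY_a}$. The second absolute moment of factor $a$ is at most
$$|e^{t_aY_a}|^2\Big(1+\frac{|1-e^{-t_aY_a}|^2+e^{\sigma^2|t_a|^2}-1}{\rho}\Big)\le|e^{t_aY_a}|^2\,e^{|t_a|^2(3Y_a^2+\sigma^2)/\rho}.$$

All one-dimensional marginals of $Y$ are sub-Gaussian with an absolute constant. Cauchy–Schwarz, followed by Jensen's inequality with weights $|t_a|^2/\|t\|^2$, gives $\mathbb E|Z(t)|^2\le C$ whenever $\|t\|\le r_0=c\sqrt{\rho/(1+\sigma^2)}$.

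Draw $s_1,\dots,s_j$ independently and uniformly from the complex circle of radius $r_0/j$. By Cauchy's formula, the real part of $Z(\sum_is_iu_i)/\prod_is_i$ is unbiased for $\mathbb E\prod_i\langle u_i,Y\rangle$. Its second moment is at most $C(j/r_0)^{2j}$. □

**Proof of Lemma 7** Let $f_m$ be the $\chi_m$ density. These densities are uniformly bounded and $r^2f_m(r)=mf_{m+2}(r)$, so $f_m(r)\le C\min(1,m/r^2)$.

Layer $j$ of $\Pi_v$ is the measure $\sqrt{2\pi}\,\pi_0\,\delta(\langle v,x\rangle-j\Delta)\,\gamma$. Integrate over the radius and put $t=\Delta\|x\|/|\langle v,x\rangle|$. After refreshing, the nonzero layers together have $\gamma$-density
$$\frac{\sqrt{2\pi}\,\pi_0}{\Delta}\;t\sum_{j\ge1}f_m(jt)\le C\int_0^\infty\min(1,m/r^2)\,dr\le C'\sqrt m.$$
So a trial in block $i$, conditioned on missing, has a $\gamma$-density $r_i$ with $|r_i-1|\le\zeta=Cm^{-5/2}$. A hit has density $\|x\|/\mathbb E\chi_{m-1}$ relative to $\gamma_v$.

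Given a first hit in block $\ell$, the density relative to $\gamma_{v_\ell}$ is therefore
$$\tilde h(x)=\frac{\|x^{(\ell)}\|}{\mathbb E\chi_{m-1}}\prod_{i<\ell}r_i(x^{(i)}).$$
We have $|\gamma(\log r_i)|\le\zeta^2$ and $m^4\zeta^2\le C/m$. Hoeffding's inequality and concentration of the norm give $|\tilde h-1|\le Cm^{-1/4}$ outside a set of $\gamma_{v_\ell}$-measure $Ce^{-c\sqrt m}$.

Since $\gamma_{v_\ell}(\tilde h^2)\le C$, that set also has $\tilde h\gamma_{v_\ell}$-measure at most $Ce^{-c'\sqrt m}$. Replace $\tilde h$ by $1$ there and renormalize. The case of no hit is the same without the first factor. □

**Proof of Lemma 8** Suppose a distinguisher uses $N=n^{O(1)}$ points and has advantage $n^{-b}$ for infinitely many $n$. Take a challenge from Assumption 1 in dimension $m-2$, with spacing $\Delta$ and a thickness $s$ chosen below.

Run the sampler, choose $i\in[K]$ uniformly, and draw $v_1,\dots,v_{i-1}$. Embed the challenge into $W_i$ by one uniformly random isometry, and add standard Gaussians in the two remaining directions of $\mathbb R^m$. Its samples now follow either $\gamma$ or $\Pi_{v_i,\Delta,s}$, with $v_i$ uniform in $W_i$.

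To generate a point, run the trials in blocks $1,\dots,i-1$ until the first hit. If none hits, run the trial in block $i$ with a challenge sample in place of $\Pi_{v_i}$. Fill all other blocks with Gaussians. The blocks after $i$ are Gaussian whether or not block $i$ hits, so we never need to know the layer of a challenge sample. A Gaussian challenge gives exactly $\mathcal D_{i-1}$, and samples of $\Pi_{v_i}$ would give exactly $\mathcal D_i$.

Under $\Pi_{v,\Delta,s}$, layer $j$ has probability proportional to $e^{-j^2\Delta^2/2(1+s^2)}$. Within that layer,
$$\langle v,x\rangle\sim N\Big(\frac{j\Delta}{1+s^2},\frac{s^2}{1+s^2}\Big).$$
Couple such an $x$ with $x'\sim\Pi_v$, using the same component $x_\perp$ in $v^\perp$. The layers agree except with probability $O(s^2)$, and the expected displacement on that event is $O(s)$.

After refreshing and normalizing, the two points differ by at most $4\|x-x'\|/\|x_\perp\|$. After adding noise, their laws are within $O(s+s\sqrt n/\sigma)$ in total variation.

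Telescoping over $i$, our advantage against the challenge is at least
$$n^{-b}/K-O\big(Ns(1+\sqrt n/\sigma)\big).$$
A sufficiently small inverse-polynomial $s$ contradicts Assumption 1. □

## 4 Concluding Remarks

For hyperplane recovery, fixed levels of noise and missing data leave the order of the exponent of $n$ unchanged. A fixed departure from uniformity raises it from a constant to order $L$. Efficient guarantees in the non-uniform model therefore need a further hypothesis, such as an affinity condition.

Three questions remain. The constant in Theorem 2 comes from compactness and is not explicit, and that theorem covers hyperplanes only. It would be useful to have an explicit version for all dimensions. Our hard instances have squared affinity $d-1$, and we have not determined how the exponent falls with the affinity. Finally, Theorem 3 needs either a tail of small clusters or one cluster of full dimension. Equalizing the weights by running the trials in random order makes the secrets depend on each other cyclically, and the proof of Lemma 8 then fails.
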